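# HOW HARD IS IT TO LEARN A FILTRATION ON GRAPHS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Persistent homology (PH) layers for graphs often learn their filtration function from data. Generalization bounds count the samples such models need, but not the computation. We study the computation for size-normalized, sum-pooled PersLay layers with a linear head, on graphs with $c$ vertex colors and a fixed number of filtration levels. For a known readout and exact labels, $O(c/\varepsilon^2)$ samples give error $\varepsilon$ in every homological degree. The computational cost behaves very differently once $c$ is large enough in terms of $\varepsilon$.

In degree zero, the cost is $c^{\Theta(1/\varepsilon)}$, both for statistical-query learners and for linear methods on fixed features. In every higher degree of the clique complex, the exponent itself becomes exponential. Over a field of positive characteristic, both kinds of learner need $c^{\exp(\tilde\Omega(1/\varepsilon))}$. In characteristic zero, $c^{\exp(O(1/\varepsilon))}$ suffices, and linear methods need $c^{\exp(\tilde\Omega(1/\sqrt\varepsilon))}$. The same constructions show that no classical or quantum algorithm estimates the normalized first Betti number of bounded-degree clique complexes with $\mathrm{poly}(1/\varepsilon)$ queries, over any field.

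## 1 INTRODUCTION

A PH layer assigns a filtration value to each vertex, computes a persistence diagram, and turns the diagram into a vector. PersLay (Carrière et al., 2020) is a standard choice for the last step. Many architectures also train the first step (Hofer et al., 2020; Horn et al., 2022; Immonen et al., 2023). Filling in cliques and computing higher-degree homology adds expressive power (Ballester & Rieck, 2024).

The manuscript *How well does persistent homology generalize on graphs?* (Anonymous) proves a PAC-Bayes bound for PersLay with a fixed filtration and leaves trainable filtrations open. It also argues, through a lower bound on the VC dimension, that the expressivity of PH works against generalization.

When the filtration is a table indexed by vertex colors, samples are not the obstacle. With $c$ colors and $q$ levels there are $q^c$ tables, so exhaustive search generalizes from a number of examples linear in $c$. This count ignores both the homological degree and the coefficient field. We ask how well a learner can do when it cannot afford exhaustive search.

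### 1.1 Our contributions

We prove the bounds in Table 1. Their main message is that passing from connected components to higher-degree homology raises the cost of accuracy by a full exponential. The lower bounds hold for a single Betti number, two filtration levels, exact labels, and colorings of one bounded-degree graph.

**Table 1:** Cost of learning to error $\varepsilon$, for fixed $q$ and $c$ large in terms of $\varepsilon$. SQ stands for statistical query, and $\tilde\Omega$ hides a factor $1/\log(1/\varepsilon)$.

| Degree and field | Upper bound | Lower bound | Lower bound applies to |
|---|---|---|---|
| $k=0$, any field | $c^{O(1/\varepsilon)}$ | $c^{\Omega(1/\varepsilon)}$ | SQ learners and linear methods |
| $k\ge1$, characteristic $0$ | $c^{\exp(O(1/\varepsilon))}$ | $c^{\exp(\tilde\Omega(1/\sqrt\varepsilon))}$ | linear methods |
| $k\ge1$, characteristic $p>0$ | exhaustive search | $c^{\exp(\tilde\Omega(1/\varepsilon))}$ | SQ learners and linear methods |

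The difficulty in the lower bounds comes from normalization. In a bounded-degree complex, deleting a vertex changes a Betti number by $O(1)$. A complex that computes a parity of $D$ inputs therefore produces a normalized signal of only $O(1/D)$. Using error-correcting codes with a multiplication property, we build complexes that hide their Betti number from every set of $D$ inputs and still produce a signal of $1/\mathrm{polylog}(D)$.

These complexes also give, to our knowledge, the first lower bound superpolynomial in $1/\varepsilon$ for the Betti number testing problem of Elek (2010). See Section 4.

### 1.2 Related works

**Generalization and training of PH.** Brilliantov et al. (2024) give PAC-Bayes bounds for PersLay and PH-augmented graph networks. Carrière et al. (2021) prove that subgradient descent on persistence losses converges to critical points. Neither bounds the cost of finding an accurate predictor.

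**Estimating Betti numbers.** Chazelle et al. (2005) estimate the normalized number of components with $\mathrm{poly}(1/\varepsilon)$ queries by ignoring large components. Elek (2010) shows that rational Betti numbers of bounded-degree complexes are testable, using the determinant argument of Lück (1994). Our upper bounds combine these two ideas with polynomial regression (Kalai et al., 2008). Known hardness results for estimation (Schmidhuber & Lloyd, 2023; Strelchuk et al., 2026) rest on complexity assumptions and let the homological degree grow.

**Lower bounds for learning.** Statistical queries are due to Kearns (1998), and dimension lower bounds for linear methods are studied by Kamath et al. (2020). Lemma 2 adapts the pattern matrix method (Sherstov, 2011) and the analysis of planted constraint problems (Feldman et al., 2018). Proposition 1 follows the approach of Pitt & Warmuth (1990) and Kearns & Valiant (1994).

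**Ranks and codes.** Edelsbrunner & Parsa (2014) reduce sparse matrix rank to Betti numbers, and Lemma 3 is a switchable version of such a reduction. Lemma 4 uses the syndrome matrix of Peterson (1960). Lemma 5 uses a dimension argument in the style of Smolensky (1987) and the isolating polynomials of Beigel et al. (1991) and Tarui (1993).

## 2 PRELIMINARIES

**Persistence on graphs.** Fix a degree $k\ge0$ and a field $\mathbb F$. Constants may depend on $k$ and on the characteristic of $\mathbb F$. Graphs are finite, simple and nonempty, with vertex colors in $[c]$. Let $K$ be the clique complex of $G$ up to dimension $k+1$, and let $|G|$ be its number of simplices. For $k=0$ this is the number of vertices plus the number of edges. We write $\beta_k(G)=\dim H_k(K;\mathbb F)$.

A *filtration function* is a map $f:[c]\to[q]$, where $q\ge2$. Let $K_t$ be the subcomplex induced by the vertices whose color has value at most $t$. For $s\le t$, let $\beta^{s,t}(G,f)$ be the rank of $H_k(K_s)\to H_k(K_t)$.

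**PH layers.** A *layer* is a function

$$h_{f,a}(G)=\frac1{|G|}\sum_{s\le t}a_{st}\,\beta^{s,t}(G,f),\qquad \sum_{s\le t}|a_{st}|\le1 .$$

The multiplicity of each off-diagonal diagram point is a signed sum of at most four numbers $\beta^{s,t}$. So every size-normalized, sum-pooled PersLay model with a linear head is a scalar multiple of a layer. Our lower bounds use only the *Betti layers* $\beta^{1,1}(G,f)/|G|$ with $q=2$.

**Learning.** For a distribution $P$ of pairs $(G,y)$ with $|y|\le1$, put $\mathrm{err}_P(g)=(\mathbb E(g(G)-y)^2)^{1/2}$. A learner *learns Betti layers to error $\varepsilon$* if, for every $P$ labeled exactly by a Betti layer, it outputs with probability at least $2/3$ a function with error at most $\varepsilon$. The output need not be a layer. By a union bound, any filtration consistent with $O(c\log q/\varepsilon^2)$ examples achieves this, and the same holds for every known readout $a$.

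We consider two kinds of learner.

- An *SQ learner of cost $T$* adaptively asks for at most $T$ expectations $\mathbb E_P\,g(G,y)$ with $|g|\le1$. Each answer may be off by $1/T$. This covers gradient methods on any architecture, provided their bounded gradient coordinates are only used to that accuracy.
- A *linear method of dimension $d$* chooses a $d$-dimensional space of functions, possibly at random but independently of the data. It then outputs an element of that space by any rule.

**Juntas.** A *$D$-junta* is a function that depends on at most $D$ coordinates. A distribution on a finite product is *$D$-wise uniform* if any $D$ coordinates are jointly uniform. We use three published results.

**Fact 1** (Ehlich–Zeller and Rivlin–Cheney; see Nisan & Szegedy, 1994). *Suppose a real polynomial maps $\{0,\dots,J\}$ into an interval of length $l$, and its derivative has absolute value at least $\delta$ somewhere in $[0,J]$. Then its degree is at least $\sqrt{\delta J/(\delta+l)}$.*

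**Fact 2** (Schönhage, 1977; Cantor & Kaltofen, 1991). *Polynomials of degree $n$ over $\mathbb F_p$ can be multiplied by a bilinear algorithm with $O(n\log n\log\log n)$ operations.*

**Fact 3** (Beals et al., 2001). *For a classical or quantum algorithm making $T$ queries, the probability of each output is a sum of $2T$-juntas of the input.*

## 3 LEARNING BOUNDS

All our bounds come from one question: how well can sums of juntas approximate a normalized Betti number? Proofs that are sketched or omitted here are given in full in Appendix B.

### 3.1 UPPER BOUNDS

**Lemma 1.** *Assume that $k=0$ or that $\mathbb F$ has characteristic zero, and let $0<\varepsilon<1$. There is an integer $D\ge1/\varepsilon$, with $D=O(1/\varepsilon)$ if $k=0$ and $D=2^{O(1/\varepsilon)}$ otherwise, such that the following holds. For all $G,s,t$, the function $f\mapsto\beta^{s,t}(G,f)$ is uniformly within $\varepsilon|G|$ of a sum of $2^{O(D)}|G|$ many $D$-juntas, each bounded by $1$. These can be listed in time $q^{O(D)}\mathrm{poly}(|G|)$.*

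*Proof sketch.* In degree zero, few components are large. In characteristic zero, an integer matrix of bounded norm has few tiny nonzero singular values, so its nullity is close to the trace of a polynomial. $\square$

**Theorem 1.** *Under the assumptions of Lemma 1, there is a linear method of dimension $(cq)^{O(D)}$ that, for every $P$, outputs with probability at least $2/3$ a function $g$ with*

$$\mathrm{err}_P(g)\le\inf_{f,a}\mathrm{err}_P(h_{f,a})+2\varepsilon .$$

*It uses $(cq)^{O(D)}$ samples and $(cq)^{O(D)}\mathrm{poly}(|G|)$ time per sample. It can also be run as an SQ learner of cost $(cq)^{O(D)}$.*

### 3.2 LOWER BOUNDS IN DEGREE ZERO

A *gadget* consists of a graph $\Gamma$, a finite abelian group $A$, a number $B$ of positions, and $N$ vertices of $\Gamma$ called *switches*. Each switch $v$ has a position $b(v)\in[B]$ and a set $A_v\subseteq A$. For $x\in A^B$, obtain $\Gamma[x]$ by deleting every switch with $x_{b(v)}\notin A_v$. Put

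$$H(x)=\beta_k(\Gamma[x])/|\Gamma| .$$

The gadget is *$(D,\gamma)$-hard* if every sum of $D$-juntas differs from $H$ by at least $\gamma$ somewhere.

It is *strongly $(D,\gamma)$-hard* if there are $D$-wise uniform distributions $\mu_0,\mu_1$ on $A^B$ such that $H$ is constant on each support, and the two values differ by at least $2\gamma$. This implies hardness, since a sum of $D$-juntas has the same mean under $\mu_0$ and $\mu_1$.

**Lemma 2.** *Suppose a $(D,\gamma)$-hard gadget exists, $c\ge(2N|A|)^2$, and $\varepsilon\le\gamma/4$. Consider learning Betti layers to error $\varepsilon$ on colorings of $\Gamma$.*

1. *Every linear method has dimension at least $\gamma^2c^{D/2}/24$.*
2. *If the gadget is strongly hard, the cost $T$ of every SQ learner satisfies $T^3+16\ge\frac23c^{D/2}$.*

*Proof sketch.* The filtration stores one secret table for each position, and a coloring selects one entry from each table. A Fourier computation shows that a fixed function of the coloring correlates with very few choices of the tables. $\square$

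**Theorem 2.** *Let $k=0$, let $\varepsilon$ be small enough, and let $c\ge\varepsilon^{-2}$. Learning Betti layers to error $\varepsilon$ requires SQ cost and linear dimension $c^{\Omega(1/\varepsilon)}$, even on graphs of maximum degree four.*

*Proof.* Let $B=\lfloor1/(112\varepsilon)\rfloor$ and $A=\mathbb Z_2$. Start with the vertices $(b,i)\in\mathbb Z_B\times\mathbb Z_2$. For each $b,i$ and each $\sigma\in\mathbb Z_2$, add a switch adjacent to $(b,i)$ and $(b+1,i+\sigma)$ that is kept when $x_b=\sigma$. Then $N=4B$ and $|\Gamma|=14B$.

The graph $\Gamma[x]$ consists of two cycles if $\sum_bx_b=0$, and of one cycle otherwise. The uniform distributions on the two parity classes are $(B-1)$-wise uniform. So the gadget is strongly $(B-1,1/(28B))$-hard, and Lemma 2 applies. $\square$

Theorems 1 and 2 match up to the constant in the exponent when $q$ is fixed. For unrestricted algorithms we have a weaker, conditional statement.

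**Proposition 1.** *If pseudorandom functions exist in $\mathsf{NC}^1$, no algorithm learns degree-zero Betti layers in time $\mathrm{poly}(c,|G|,1/\varepsilon)$.*

### 3.3 LOWER BOUNDS IN HIGHER DEGREES

From degree one on, a Betti number can be the nullity of any sparse linear computation. A *switched circuit* works over the prime field of $\mathbb F$. Each gate outputs zero, outputs the sum or difference of two earlier values, or is a switch gate. A switch gate has a position $b$ and a set $A'\subseteq A$. It passes on an earlier value if $x_b\in A'$, and outputs zero otherwise.

For each $x\in A^B$ the circuit computes a linear map $\mathsf T(x)$. Its *size* is the total number of inputs, gates and outputs.

**Lemma 3.** *Let $k\ge1$. For every switched circuit of size $S$ there is a gadget with $|\Gamma|=O(S)$ and maximum degree bounded in terms of $k$, such that $\beta_k(\Gamma[x])-\dim\ker\mathsf T(x)$ does not depend on $x$.*

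We therefore want circuits whose nullity changes by almost their whole size, for a reason that few positions cannot reveal.

**Lemma 4.** *Let $k\ge1$ and let $\mathbb F$ have characteristic $p>0$. For every large $w$ there is a strongly $(D,\gamma)$-hard gadget of bounded degree with*

$$D=\lfloor(p^w-1)/3\rfloor,\qquad\gamma=\Omega\big(1/(w\log w)\big),\qquad N|A|=2^{O(w)} .$$

*The values of $H$ lie in an interval of length $4\gamma$.*

*Proof sketch.* If $x$ is close to a Reed–Solomon code, the rank of its syndrome matrix equals its distance to the code. Adding a random codeword leaves this rank unchanged and makes $x$ $D$-wise uniform. The syndrome matrix is a product of two partial Fourier transforms and a diagonal matrix, so it has a nearly linear circuit. $\square$

Over $\mathbb Q$ there is no uniformly random codeword, and a different argument is needed.

**Lemma 5.** *Let $k\ge1$ and let $\mathbb F$ have characteristic zero. For every large even $r$ there is a $(D,\gamma)$-hard gadget of bounded degree with*

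$$D=2^{\Omega(r/\log r)},\qquad\gamma=\Omega(r^{-2}),\qquad N|A|=2^{O(r^2)} .$$

*The values of $H$ lie in an interval of length $4\gamma$.*

*Proof sketch.* View $x$ as an integer function on the cube $\{0,1\}^{r^2}$, and let $W$ be a suitable Hamming ball. We build a map $\mathsf T(x)$ that vanishes on polynomials $z$ of degree at most $r$, and is injective at $z+j\mathbf 1_W$ for every $j\ne0$. Its rank thus jumps between $j=0$ and $j=1$. Averaging over $z$ with large random coefficients turns any bounded sum of juntas into nearly a low-degree polynomial in $j$, which cannot make that jump. $\square$

**Theorem 3.** *Let $k\ge1$ and let $\varepsilon$ be small enough. There is a constant $C$ such that the following hold for learning Betti layers to error $\varepsilon$, even on colorings of one bounded-degree graph.*

1. *Let $\mathbb F$ have positive characteristic and let $c\ge2^{C/(\varepsilon\log(1/\varepsilon))}$. Then SQ cost and linear dimension are both at least $c^{E}$, where*
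$$E=\exp\Omega\left(\frac1{\varepsilon\log(1/\varepsilon)}\right).$$
2. *Let $\mathbb F$ have characteristic zero and let $c\ge2^{C/\varepsilon}$. Then linear dimension is at least $c^{E}$, where*
$$E=\exp\Omega\left(\frac1{\sqrt\varepsilon\,\log(1/\varepsilon)}\right).$$

*Proof.* Fix a small constant $\delta>0$. In Lemma 4 take $w=\lfloor\delta/(\varepsilon\log(1/\varepsilon))\rfloor$. In Lemma 5 take $r=2\lfloor\delta/\sqrt\varepsilon\rfloor$. In both cases $\gamma\ge4\varepsilon$, and $c\ge(2N|A|)^2$ if $C$ is large. Also $\gamma\ge1/c$. Lemma 2 gives the bound $c^{\Omega(D)}$. $\square$

### 3.4 DISCUSSION

**Learning curves.** Give the learner a budget $c^\alpha$, with $\alpha$ a large constant and $c\to\infty$. In degree zero, the best error of either kind of learner is $\Theta(1/\alpha)$. In higher degrees over $\mathbb F_2$, it is $\Omega(1/(\log\alpha\log\log\alpha))$. Over $\mathbb Q$, the best error of a linear method is $O(1/\log\alpha)$ and $\Omega((\log\alpha\log\log\alpha)^{-2})$.

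**Samples versus computation.** Take $k=1$, $\mathbb F=\mathbb F_2$ and $\varepsilon=C'/(\log c\log\log c)$ for a large constant $C'$. Then $c\cdot\mathrm{polylog}(c)$ samples suffice, but every SQ learner has cost $\exp(c^{\Omega(1)})$. For these layers, the price of higher-degree homology is computational.

**Fixed filtrations.** A bank of fixed filtrations with fixed vectorizations and a linear head is a linear method. So is a frozen graph network with a linear head. Theorems 2 and 3 bound from below the width that such a model needs to replace one learned filtration.

## 4 ESTIMATING BETTI NUMBERS

In the testing model of Elek (2010), an algorithm queries the adjacency lists of a bounded-degree input. Here the input is a graph $G=(V,E)$, and the algorithm must estimate $\beta_k(G)/|V|$ within $\varepsilon$ with probability $2/3$.

**Theorem 4.** *For each $k\ge1$ there is a degree bound for which this task needs $\exp(\tilde\Omega(1/\sqrt\varepsilon))$ queries in characteristic zero, and $\exp(\tilde\Omega(1/\varepsilon))$ queries in positive characteristic. This holds for classical and quantum algorithms.*

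*Proof.* Take the gadgets used for Theorem 3, so that $\varepsilon\le\gamma/4$. Given $x$, isolate the switches that $\Gamma[x]$ would delete. Since $k\ge1$, the resulting graph has the same $\beta_k$ as $\Gamma[x]$. Each of its adjacency lists depends on $O(1)$ positions of $x$.

As $|V|\le|\Gamma|$, a $T$-query estimator gives $H(x)$ within $\varepsilon$. Take the median of $O(1)$ runs to reduce the failure probability to $1/10$. Clip the result to an interval of length $4\gamma$ containing all values of $H$. The expected output is then within $\varepsilon+0.4\gamma<\gamma$ of $H(x)$ for every $x$. By Fact 3 it is a sum of $O(T)$-juntas. Hence $T=\Omega(D)$. $\square$

Disjoint copies of these graphs give hard inputs of arbitrarily large size.

## 5 CONCLUSION AND LIMITATIONS

The same sample bound covers filtration learning in every homological degree. The cost of learning, however, jumps by an exponential between degree zero and degree one.

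Our lower bounds concern worst-case distributions, and apart from Proposition 1 they concern restricted learners. In particular, Gaussian elimination solves the parity instance of Theorem 2 when the labels are exact. Our upper bounds assume a linear head and normalization by size.

Three questions remain open in degrees $k\ge1$:

- In characteristic zero, where does the true exponent lie between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$?
- Does the characteristic-zero lower bound extend to all SQ learners?
- In positive characteristic, is there a learner that is polynomial in $c$ for each fixed $\varepsilon$?

## A NOTATION

| Notation | Description |
|---|---|
| $c,\ q,\ k$ | number of colors, number of filtration levels, homological degree |
| $\Gamma,\ A,\ B,\ N$ | graph, alphabet, number of positions and number of switches of a gadget |
| $H(x)$ | normalized Betti number of $\Gamma[x]$ |
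| $D,\ \gamma$ | junta size and approximation gap |
| $\mathsf T(x)$ | linear map computed by a switched circuit |

## B SECTION 3 OMITTED MATERIALS

### Proof of Lemma 1

**Degree zero.** The number $\beta^{s,t}$ counts the components of $K_t$ that meet $K_s$. Define the volume of a vertex set $U$ as $\sum_{v\in U}(1+\deg_Gv)$, and put $D=\lceil2/\varepsilon\rceil$. The total volume is at most $2|G|$. So at most $\varepsilon|G|$ components have volume above $D$.

Let $U$ be connected and of volume at most $D$. The indicator that $U$ is a component of $K_t$ meeting $K_s$ depends only on the values of $f$ at $U$ and its neighbors. It is therefore a $D$-junta. Breadth-first search from a vertex of $U$ identifies $U$ after at most $D$ membership questions. Hence each vertex lies in at most $2^D$ such sets, and they can be enumerated. The sum of their indicators is the required approximation.

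**Higher degrees.** Let $\partial_j^t$ be the $j$-th boundary matrix of $K$, with the columns outside $K_t$ set to zero. Let $\Pi_s$ set to zero the rows indexed by $K_s$. Then

$$\beta^{s,t}=\#\{k\text{-simplices of }K_s\}-\operatorname{rank}\partial_k^s-\operatorname{rank}\partial_{k+1}^t+\operatorname{rank}\Pi_s\partial_{k+1}^t .$$

The first term is a sum of $(k+2)$-juntas. Each matrix entry lies in $\{0,\pm1\}$ and is a $(k+2)$-junta. It remains to approximate each rank.

If a row of the full boundary matrix has $d\ge1$ nonzero positions, split it into $d$ rows holding one position each. Add the $d-1$ constant columns $e_i-e_{i+1}$ on these rows. This raises the rank by exactly $d-1$, for every $f$.

The resulting integer matrix $M=M(f)$ has $n=O(|G|)$ columns. It has at most three nonzero entries per row and $k+2$ per column. So the eigenvalues of $M^\top M$ lie in $[0,\Lambda]$, where $\Lambda=3(k+2)$.

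The product of the nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial. It is thus at least $1$. Consequently at most $n\ln\Lambda/\ln(1/\eta)$ eigenvalues lie in $(0,\eta]$, for any $0<\eta<1$. Taking $\eta=j^{-1/2}$ gives

$$0\le\operatorname{tr}(I-M^\top M/\Lambda)^j-\dim\ker M\le n\left(\frac{2\ln\Lambda}{\ln j}+e^{-\sqrt j/\Lambda}\right).$$

For some $j=2^{O(1/\varepsilon)}$ this is at most $\varepsilon|G|/3$. Expanding the trace over closed walks gives $2^{O(j)}n$ terms. Each is bounded by $1$ and depends on at most $2j(k+2)$ values of $f$. $\square$

### Proof of Theorem 1

A partial assignment $\alpha$ gives levels to at most $D$ colors. Expand each junta of Lemma 1 into indicators of partial assignments. This gives features $\Phi_{s,t,\alpha}(G)$, bounded by $2^{O(D)}$, such that

$$\Big|h_{f,a}(G)-\sum_{s,t,\alpha}a_{st}\mathbf 1[f\text{ extends }\alpha]\,\Phi_{s,t,\alpha}(G)\Big|\le\varepsilon$$

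for all $f,a,G$. There are $d\le q^2(cq+1)^D$ features.

Minimize the convex function $\mathbb E(\langle\theta,\Phi(G)\rangle-y)^2$ over $\theta\in[-1,1]^d$. The diameter of the domain, the gradient norms and $1/\varepsilon$ are all $(cq)^{O(D)}$. Projected gradient descent therefore comes within $\varepsilon^2$ of the minimum in $(cq)^{O(D)}$ steps, given gradients of accuracy $(cq)^{-O(D)}$.

After scaling, each gradient coordinate is a statistical query. By Hoeffding's inequality, $(cq)^{O(D)}$ samples answer all these queries with probability at least $2/3$. If $e$ is the least error of a layer, the output has error at most $\sqrt{(e+\varepsilon)^2+\varepsilon^2}\le e+2\varepsilon$. $\square$

### Proof of Lemma 2

**The instances.** Put $L=\lfloor(c-1)/(N|A|)\rfloor$, so that $L\ge\sqrt c$. A *key* is a table $\kappa\in A^{B\times L}$. For $i\in[L]^B$, write $\kappa(i)=(\kappa_{b,i_b})_b\in A^B$.

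Each pair $(i,\sigma)\in[L]^B\times A^B$ defines a coloring of $\Gamma$. A switch $v$ gets the color $(v,i_{b(v)},\sigma_{b(v)})$, and all other vertices share one further color. This uses at most $c$ colors.

The filtration $f_\kappa$ has value $1$ on the shared color. It has value $1$ on $(v,l,\tau)$ when $\kappa_{b(v),l}+\tau\in A_v$. All its other values are $2$. Its Betti layer gives $(i,\sigma)$ the label $H(\kappa(i)+\sigma)$.

**A correlation bound.** Let $\psi:A^B\to\mathbb R$ be orthogonal to all $D$-juntas. Suppose $\hat\psi(\chi)=\sum_x\psi(x)\chi(x)$ has modulus at most $1$ for every character $\chi$ of $A^B$. Define

$$(\Psi g)(\kappa)=\mathbb E_i\sum_x\psi(x)\,g(i,x-\kappa(i)).$$

We claim that, with all expectations uniform,

$$\mathbb E_\kappa(\Psi g)^2\le L^{-D}\,\mathbb E_{i,\sigma}\,g^2. \tag{1}$$

Write $g(i,\sigma)=\sum_\chi g_\chi(i)\chi(\sigma)$. Then

$$\Psi g(\kappa)=\sum_\chi\hat\psi(\chi)\,\mathbb E_i\big[g_\chi(i)\,\overline{\chi(\kappa(i))}\big].$$

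Let $S=S(\chi)$ be the set of positions at which $\chi$ is nontrivial. The map $\kappa\mapsto\chi(\kappa(i))$ is a character of the key. It determines the pair $(\chi,i_S)$ and is determined by it. Parseval's identity and Jensen's inequality give

$$\mathbb E_\kappa(\Psi g)^2=\sum_\chi|\hat\psi(\chi)|^2\sum_{i_S}L^{-2|S|}\big|\mathbb E[g_\chi\mid i_S]\big|^2\le\sum_\chi|\hat\psi(\chi)|^2L^{-|S|}\,\mathbb E_i|g_\chi|^2 .$$

Since $\hat\psi(\chi)=0$ when $|S|\le D$, this proves (1).

**Linear methods.** By hardness and linear programming duality, there is a $\psi$ orthogonal to all $D$-juntas with $\sum_x|\psi(x)|=1$ and $\sum_x\psi(x)H(x)\ge\gamma$.

Define $P_\kappa$ as follows. Draw $i$ uniformly. With probability $1/2$ draw $\sigma$ uniformly. Otherwise draw $x\sim|\psi|$ and put $\sigma=x-\kappa(i)$. Label the example using $f_\kappa$.

Suppose $\mathrm{err}_{P_\kappa}(g)\le\gamma/4$. Then the error under each half of the mixture is at most $\gamma/2$. The uniform half gives $\mathbb E_{i,\sigma}g^2\le4$. The other half gives $\Psi g(\kappa)\ge\gamma/2$.

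Fix the space chosen by the method. Let $e_1,e_2,\dots$ be an orthonormal basis of its restriction to the pairs $(i,\sigma)$, with at most $d$ elements. If the space contains such a $g$, Cauchy–Schwarz gives $\sum_j\Psi e_j(\kappa)^2\ge\gamma^2/16$. By (1) and Markov's inequality, this holds for at most a fraction $16d/(\gamma^2L^D)$ of the keys. Averaged over the choice of space, that fraction must be at least $2/3$. Hence $d\ge\gamma^2L^D/24$.

**SQ learners.** Let $v_j$ be the value of $H$ on the support of $\mu_j$. Now define $P_\kappa$ by drawing $j\in\{0,1\}$ and $i$ uniformly, drawing $x\sim\mu_j$, and returning $(i,x-\kappa(i))$ with its exact label $v_j$. Under the reference distribution $P_*$, the variables $j,i,\sigma$ are independent and uniform, and the label is $v_j$.

Apply (1) to $\psi=\mu_j-\text{uniform}$ for $j=0,1$. For every query $g$ we obtain

$$\mathbb E_\kappa\big(\mathbb E_{P_\kappa}g-\mathbb E_{P_*}g\big)^2\le L^{-D}. \tag{2}$$

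Fix the learner's random bits and answer every query by its mean under $P_*$. This fixes the queries and the output. By (2), all the answers are valid except for a fraction $T^3L^{-D}$ of the keys.

Clip the output to the interval between $v_0$ and $v_1$, which cannot increase its error. Its absolute error divided by $|v_1-v_0|$ is then a query with mean $1/2$ under $P_*$. By (2), its mean under $P_\kappa$ is at least $1/4$, except for a fraction $16L^{-D}$ of the keys. For all remaining keys the error is at least $\gamma/2>\varepsilon$. Hence $(T^3+16)L^{-D}\ge2/3$. $\square$

### Proof of Proposition 1

Let $F_\kappa(z)$ be a Boolean pseudorandom function in $\mathsf{NC}^1$. By Barrington (1989), it is computed by a product of polynomially many permutations of five points, say $n$ of them. Each factor is chosen from two options by one bit of $(\kappa,z)$. The product is the identity or a $5$-cycle, according to the value of $F_\kappa(z)$.

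Build a ring as in Theorem 2, with five vertices per stage and five connecting vertices for each option. Give a connector controlled by the key the color (index of the key bit, required value). Give a connector controlled by $z$ an always-on or always-off color, as $z$ dictates. The resulting graph is computable from $z$ and has size $35n$.

The filtration that encodes $\kappa$ has $\beta^{1,1}\in\{5,1\}$ according to $F_\kappa(z)$. By Markov's inequality, a predictor with error $1/(35n)$ recovers $F_\kappa$ on three quarters of all inputs. Testing the learner's output on fresh inputs would thus distinguish $F_\kappa$ from a random function. $\square$

### Proof of Lemma 3

**Equations.** Introduce a variable for each input and each gate. An ordinary gate gives one linear equation. A switch gate with input $u$ and output $u'$ gives two conditional equations: $u'-u=0$, active when $x_b\in A'$, and $u'=0$, active otherwise. Set every output to zero.

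Use chains of copied variables so that each variable occurs in at most three equations, and never twice in one. There are $O(S)$ equations, each with at most three variables and coefficients $\pm1$. The solution space of the active equations is isomorphic to $\ker\mathsf T(x)$.

**The complex.** For each variable take an oriented $k$-sphere, triangulated as the boundary of a simplex.

For an equation with $j$ variables, take a fixed oriented triangulation of $S^{k+1}$ that has four pairwise disjoint facets. Remove the interiors of $j$ of them. Glue their boundaries to the spheres of the variables, with orientations given by the signs. Mark one of the unused facets among the four.

The result is a regular cell complex. Let $\Gamma$ be the comparability graph of its face poset. The clique complex of $\Gamma$ is the barycentric subdivision. It has $O(S)$ simplices, and its degrees are bounded in terms of $k$.

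The switches are the marked facets of the conditional equations, each kept when its equation is active. Deleting a switch removes the interior of that facet.

**Homology.** The $k$-th homology of an equation's piece is generated by its $j$ gluing spheres. If the marked facet is present, the only relation is the equation. If it is absent, there is no relation.

Apply the Mayer–Vietoris sequence along the gluing spheres. It shows that $H_k$ has a subspace

$$\mathbb F^{\text{variables}}/\langle\text{active equations}\rangle,$$

of dimension $\dim\ker\mathsf T(x)$. The quotient of $H_k$ by this subspace is the kernel of the gluing map in degree $k-1$.

For $k\ge2$ that kernel is zero. For $k=1$ it is the cycle space of the incidence graph between all variables and all equations, because every piece is connected. In both cases it does not depend on $x$. $\square$

### Proof of Lemma 4

**The map.** Let $A=\mathbb F_{p^w}$, and index the $B=p^w-1$ positions by $u\in A^\times$. Let $V=(u^i)$ be the $D\times B$ matrix with rows $1\le i\le D$. Put

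$$\mathsf T(x)=V\operatorname{diag}(x)V^\top,\qquad\text{so that}\qquad\mathsf T(x)_{ij}=\sum_ux_uu^{i+j}.$$

We have $\sum_uu^e=0$ for $0<e<B$, and $3D\le B$. So $\mathsf T(z)=0$ whenever $z$ lists the values of a polynomial of degree less than $D$.

Any $D$ columns of $V$ are independent. If $\xi$ has $l\le D$ nonzero entries, it follows that

$$\operatorname{rank}_A\mathsf T(z+\xi)=\operatorname{rank}_A\mathsf T(\xi)=l .$$

Let $\mu_0$ and $\mu_1$ be the laws of $z+\xi$, where the polynomial is uniform and $\xi$ is an independent uniform vector of weight $\lfloor D/2\rfloor$ or $D$, respectively. By interpolation, both laws are $D$-wise uniform. Over $\mathbb F_p$, their nullities differ by $w\lceil D/2\rceil$. For every $x$ the nullity lies in $[0,wD]$.

**The circuit.** Represent elements of $A$ by $w$ coordinates. Multiplication by $x_u$ is a $w\times w$ matrix whose entries are functions of $x_u$. Each entry takes $O(1)$ switch gates and additions. So $\operatorname{diag}(x)$ costs $O(Bw^2)$ gates, as does any fixed diagonal matrix.

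The matrices $V$ and $V^\top$ are submatrices of $(\omega^{ij})$, where $\omega$ generates $A^\times$. The identity

$$ij=\binom{i+j}2-\binom i2-\binom j2$$

reduces this Fourier transform to two diagonal maps and one product with a fixed polynomial over $A$ of degree $O(B)$ (Bluestein's method).

Kronecker substitution turns that product into a product with a fixed polynomial over $\mathbb F_p$ of degree $O(Bw)$. It is followed by $O(B)$ reductions costing $O(w^2)$ gates each. A bilinear algorithm with one factor fixed is a linear circuit. By Fact 2, the total size is $O(Bw^2\log w)$.

Lemma 3 now gives the gadget, with

$$\gamma=\frac{w\lceil D/2\rceil}{2|\Gamma|}=\Omega\left(\frac1{w\log w}\right).\qquad\square$$

### Proof of Lemma 5

Put $n=r^2$, and index the $B=2^n$ positions by $U=\{0,1\}^n$. Let $\mathcal P_j\subseteq\mathbb Q^U$ be the space of multilinear polynomials of degree at most $j$. Let $W$ be the set of points of Hamming weight at most $n/2-r$. Then $\dim\mathcal P_{n/2-r}=|W|$, and $|W|=\Omega(B)$ by the central limit theorem.

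**Step 1: the rank gap.** For $x\in\mathbb Z^U$ define

$$\mathsf T(x):\mathcal P_{n/2-r}\to\mathbb Q^U/\mathcal P_{n/2},\qquad y\mapsto xy,$$

and put $\rho(x)=\operatorname{rank}\mathsf T(x)/|W|\in[0,1]$. Clearly $\mathsf T(z)=0$ for $z\in\mathcal P_r$.

By Möbius inversion, an element of $\mathcal P_j$ that vanishes on a Hamming ball of radius $j$ is zero. Suppose $\mathbf 1_Wy\in\mathcal P_{n/2}$. This function vanishes on the ball of radius $n/2$ around the all-ones point, so it is zero. Then $y$ vanishes on $W$, so $y=0$. Thus $\mathsf T(\mathbf 1_W)$ is injective. For integer-valued $z\in\mathcal P_r$ and integers $j$, we conclude that

$$\rho(z+j\mathbf 1_W)=\mathbf 1[j\ne0]. \tag{3}$$

**Step 2: small integer interpolants.** Put

$$\nu=\lceil\log_2n\rceil+1,\qquad D=\lfloor e^{r/(8\nu)}\rfloor,\qquad\Lambda=D(2n+1)^r .$$

We claim that every $I\subseteq U$ with $|I|\le D$ has a polynomial $\theta_I\in\mathcal P_r$ that agrees with $\mathbf 1_W$ on $I$, and whose coefficients are integers of total absolute value at most $\Lambda$.

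Fix $u\in I$. For $S\subseteq[n]$, consider the affine function

$$v\mapsto1-\sum_{i\in S}(v_i\oplus u_i).$$

Its coefficients are integers of total absolute value at most $2n+1$. It equals $1$ at $u$. It vanishes at $v$ if $u$ and $v$ differ in exactly one coordinate of $S$.

Choose $e\in[\nu]$ uniformly, and put each coordinate in $S$ independently with probability $2^{-e}$. If $v$ is at distance $d\ge1$ from $u$, some $e\in[\nu]$ has $d2^{-e}\in(1/4,1/2]$. Given that $e$, the function vanishes at $v$ with probability $d2^{-e}(1-2^{-e})^{d-1}\ge1/8$.

So for any set of points other than $u$, some such function vanishes on at least a fraction $1/(8\nu)$ of it. Choose $r$ factors greedily. Their product equals $1$ at $u$ and vanishes on $I\setminus\{u\}$, because $(D-1)e^{-r/(8\nu)}<1$. Summing these products over $u\in I\cap W$ gives $\theta_I$.

**Step 3: the circuit.** Put $J=10D^2$ and $M=100(B+1)J\Lambda$. Let $\ell$ be the least integer with $2^\ell>BDM+J$, so that $\ell=O(n)$. Take $A=\mathbb Z_{2^\ell}$, and read its elements as the integers $0,\dots,2^\ell-1$.

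To compute $\mathsf T(x)y$ from the coefficients of $y$:

1. Evaluate $y$ on $U$ one variable at a time, using $O(nB)$ additions.
2. Multiply each value by $x_u$ through repeated doubling, with one switch gate per binary digit. This uses $O(\ell B)$ gates.
3. Convert back to coefficients, using $O(nB)$ subtractions, and output those of degree above $n/2$.

Lemma 3 gives a gadget with $|\Gamma|=O(nB)$ and $H=\text{const}-3\gamma\rho$, where

$$\gamma=\frac{|W|}{3|\Gamma|}=\Omega(1/n).$$

It remains to show that no sum $R$ of $D$-juntas on $A^U$ satisfies $\|R-\rho\|_\infty\le1/3$.

**Step 4: averaging.** Suppose such an $R$ exists. Its Efron–Stein decomposition under the uniform measure is

$$R=\sum_{|I|\le D}R_I,\qquad R_I=\sum_{S\subseteq I}(-1)^{|I\setminus S|}\,\mathbb E[R\mid x_S].$$

Since $\|R\|_\infty\le4/3$, we have

$$\sum_I\|R_I\|_\infty\le\tfrac43\,\big(2(B+1)\big)^D. \tag{4}$$

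Identify integer polynomials in $\mathcal P_r$ with their coefficient vectors. Let $\pi_0$ be uniform on the vectors with entries in $\{0,\dots,M-1\}$, and let $\pi$ be its $D$-fold convolution. For $0\le j\le J$ define

$$Q(j)=\mathbb E_{z\sim\pi}\,R(z+j\mathbf 1_W).$$

The arguments lie in $A^U$ by the choice of $\ell$. By (3), $Q(0)\le1/3$ and $Q(1)\ge2/3$. All values of $Q$ lie in $[-1/3,4/3]$.

The term $R_I$ reads only the positions in $I$, where $\mathbf 1_W=\theta_I$. Extend $R_I$ by zero to integer arguments outside $A^I$. Its contribution to $Q(j)$ is then

$$\mathbb E_{z\sim\pi}R_I(z+j\theta_I)=\sum_z\pi(z-j\theta_I)\,R_I(z).$$

Let $\tau$ denote translation by $\theta_I$. Shifting a box gives $\|(\tau-1)\pi_0\|_1\le2\Lambda/M$. The signed measure $(\tau-1)^D\pi$ is the $D$-fold convolution of $(\tau-1)\pi_0$, so its norm is at most $(2\Lambda/M)^D$. Together with (4), this bounds the $D$-th forward difference of $Q$:

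$$|\Delta^DQ(j)|\le\frac43\left(\frac{4(B+1)\Lambda}{M}\right)^D=\frac43\,(25J)^{-D}\qquad(0\le j\le J-D).$$

**Step 5: the contradiction.** Let $\widetilde Q$ be the polynomial of degree less than $D$ that agrees with $Q$ at $0,\dots,D-1$. Summing the difference bound $D$ times gives, for all integers $0\le j\le J$,

$$|Q(j)-\widetilde Q(j)|\le\binom jD\,\frac43\,(25J)^{-D}<0.06 .$$

So $\widetilde Q$ maps $\{0,\dots,J\}$ into an interval of length $9/5$, and $\widetilde Q(1)-\widetilde Q(0)\ge1/5$. By the mean value theorem and Fact 1, its degree is at least $\sqrt{J/10}=D$. This contradiction shows that the gadget is $(D,\gamma)$-hard. $\square$
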